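# Optimal detection of latent dependence between two studies with overlapping samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tests of independence are used to decide whether two sequences of test statistics share signals. When the two studies have subjects in common, the statistics can be dependent without sharing any signal, and these tests fail. This paper determines what can still be detected when the statistics are unknown functions of latent effects and of Gaussian noise whose correlation across studies is at most $\rho$. A rank test that compares $2\times2$ tables with Borell's noise stability bound is shown to be valid in finite samples. The main result is a converse to Borell's theorem. Latent dependence that passes all of these comparisons can, once weakened by a polylogarithmic factor, be imitated by the noise alone so closely that no test can tell the difference. The rank test is therefore optimal up to logarithmic factors, for every $\rho$ and without any calibration of sparsity or signal strength. For sparse normal mixtures the exact minimax detection boundary is derived. It can be discontinuous at $\rho=0$, and for fixed $\rho>0$ shared signals can be identified throughout the detectable region.

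*Keywords:* Dependency detection; Noise stability; Non-interactive simulation; Sample overlap

## 1 Introduction

Let $U_i$ and $V_i$, $i=1,\dots,n$, be test statistics for the same $n$ features in two studies. Zhao, Cai & Li (2014) asked whether the features that are non-null in one study tend to be non-null in the other. They derived a detection boundary and proposed a rank statistic that needs no knowledge of the distributions of $U_i$ and $V_i$. This matters for gene-set statistics and other summaries whose distributions are intractable.

Their theory assumes that $U_i$ and $V_i$ are independent given the latent states of feature $i$. Many genomic comparisons violate this assumption. Disease studies reuse control panels, biobanks measure many traits on the same people, and expression and phenotype are recorded in the same cohort. The noise is then correlated, and a consistent test of independence can reject when there are no signals at all. The scientific question concerns the latent states, and it is no longer a question about the independence of $U_i$ and $V_i$.

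This paper considers independent and identically distributed features with
$$U_i=h_U(X_i,Z_i),\qquad V_i=h_V(Y_i,W_i).\tag{1}$$
Here $X_i$ and $Y_i$ are latent states, such as signal indicators or effect sizes. The noise vectors $Z_i$ and $W_i$ are jointly Gaussian and independent of $(X_i,Y_i)$, and their canonical correlations are at most a known $\rho\in[0,1)$. Their dimensions and covariances are otherwise unknown, as are the measurable functions $h_U$ and $h_V$. If the noise consists of sums of identically distributed contributions from $N_U$ and $N_V$ independent subjects, $N_0$ of whom are shared, one can take $\rho=N_0/(N_UN_V)^{1/2}$. The null hypothesis is
$$H_0:\ X_i\text{ and }Y_i\text{ are independent},\tag{2}$$
and $\mathcal N_\rho$ denotes the set of laws of $(U_i,V_i)$ that it allows. Binary states and $\rho=0$ give the model of Zhao et al. (2014).

It is not obvious that anything useful can be detected. Sparse shared signals typically contribute a vanishing amount of correlation, while the noise may contribute a constant amount, distorted by unknown functions.

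Three results answer this question. First, Section 3 constructs a rank test that is valid over all of $\mathcal N_\rho$. Second, Section 4 shows that no valid test is more sensitive by more than a polylogarithmic factor, and gives the exact boundary for normal mixtures. The key step is to build, from correlated noise alone, a null distribution that imitates a given latent mixture. Third, Section 5 shows that for fixed $\rho>0$ the same construction of confidence bounds identifies shared signals wherever the normal mixture is detectable. Section 6 discusses limitations, and the proofs are in Sections 7–11.

## 2 Previous work

Detection boundaries for one sparse mixture are due to Ingster (1997) and Donoho & Jin (2004). Hall & Jin (2010) and Kotekal & Gao (2021) allowed correlation between the coordinates of one Gaussian sequence. For paired sequences with unknown marginals, Zhao et al. (2014), Arias-Castro, Huang & Verzelen (2020) and Berrett, Kontoyiannis & Samworth (2021) obtained optimality results. In each case the null hypothesis is independence of the observed variables. Zhao & Nguyen (2019) identified simultaneous signals with unknown null distributions, again for independent studies.

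Standard corrections for sample overlap, such as those of Lin & Sullivan (2009) and Bulik-Sullivan et al. (2015), use the joint normality of the statistics themselves. They do not apply to unknown $h_U$ and $h_V$.

In information theory, describing $\mathcal N_\rho$ is the problem of non-interactive simulation from a Gaussian source. Witsenhausen (1975) and Kamath & Anantharam (2016) gave necessary conditions based on maximal correlation and hypercontractivity. For binary targets the theorem of Borell (1985) is a complete answer. Ghazi, Kamath & Sudan (2016) and De, Mossel & Neeman (2018) proved that approximate simulation is decidable, for binary and for finite targets respectively. Theorem 2 below gives an explicit sufficient condition for continuous latent class targets, at the accuracy needed to deceive a test with $n$ observations. To my knowledge, neither this converse nor a detection boundary for (2) with $\rho>0$ was previously available.

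## 3 Test statistic

### 3.1 Definition and level

Throughout, $n\ge2$ and $C,C_1$ are absolute constants. Let $z_a$ be the upper $a$-quantile of $N(0,1)$. For standard normals $Z,W$ with correlation $r$, put
$$\Lambda_r(a,b)=\Pr(Z>z_a,\ W>z_b).$$
Borell's theorem (Lemma 1) implies that every $Q\in\mathcal N_\rho$, with marginals $F$ and $G$, satisfies
$$\Lambda_{-\rho}\{F(A),G(B)\}\le Q(A\times B)\le\Lambda_\rho\{F(A),G(B)\}\tag{3}$$
for all Borel sets $A$ and $B$. The test looks for a significant violation of (3).

For intervals $A$ and $B$, let $\hat a$, $\hat b$ and $\hat p$ be the fractions of observations in $A\times\mathbb R$, $\mathbb R\times B$ and $A\times B$. Put $\tau=7(\log n/n)^{1/2}$ and $x^\pm=1\wedge\{(x^{1/2}\pm\tau)_+\}^2$. Define
$$\hat\rho_n=\min\{r\in[0,1]:\ \hat p^-\le\Lambda_r(\hat a^+,\hat b^+)\text{ and }\hat p^+\ge\Lambda_{-r}(\hat a^-,\hat b^-)\text{ for all }A,B\},$$
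and
$$\text{reject }H_0\text{ when }\hat\rho_n>\rho.\tag{4}$$
The statistic depends only on the ranks. There are $O(n^4)$ distinct rectangles, and the $O(n^2)$ upper quadrants suffice for all the results on sparse normal mixtures in Sections 4.4 and 5.

**Theorem 1 (Level)** *Under every $Q\in\mathcal N_\rho$, test (4) rejects with probability at most $1/n$.*

### 3.2 Relationship to other work

Scanning $2\times2$ tables follows Zhao et al. (2014), who compare $\hat p$ with $\hat a\hat b$. The solution $r$ of $\hat p=\Lambda_r(\hat a,\hat b)$ is Pearson's tetrachoric correlation. Thus $\hat\rho_n$ is a lower confidence bound for the largest absolute tetrachoric correlation of any table. In the joint tail this quantity is related to the coefficient of tail dependence of Ledford & Tawn (1996).

The value $\hat\rho_n$ can also be reported without choosing $\rho$. It bounds from below the noise correlation needed to explain the data, as in the sensitivity analyses of Rosenbaum (2004).

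## 4 Theory

### 4.1 Testing framework

Let $P$ be a law on $\mathbb R^2$ with continuous marginals $F$ and $G$. Define
$$\Gamma(a,b)=\Lambda_\rho(a,b)-ab,\qquad T_n(a,b)=\Gamma(a,b)+(ab/n)^{1/2}+1/n.$$
The three terms of $T_n$ are the excess that noise can create in a table, the sampling error, and the mass of one observation. Define
$$\Delta_n(P)=\sup_{A,B}\frac{|P(A\times B)-F(A)G(B)|}{T_n\{F(A),G(B)\}},$$
where $A$ and $B$ are intervals with $F(A),G(B)\le1/2$. Let $\Delta_n^*(P)$ be the same supremum over Borel sets.

Call $P$ an *$M$-state model* if
$$P=\sum_{x,y=1}^M\pi_{xy}\,F_x\times G_y$$
for a probability matrix $(\pi_{xy})$ and continuous distributions $F_x,G_y$. The strength of dependence is varied through
$$P_\lambda=(1-\lambda)F\times G+\lambda P,\qquad0\le\lambda\le1.$$
This changes only the joint law of the latent states. For binary states it multiplies $\operatorname{cov}(X_i,Y_i)$ by $\lambda$, and this covariance is the quantity that Zhao et al. (2014) calibrate as $n^{-\beta}$.

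### 4.2 Assumptions

The undetectable region requires no condition on the component distributions. One condition is needed for intervals to suffice in the test.

**Assumption 1** *The $F_x$ have densities $f_x$. For all constants $c_x$, the set $\{\sum_xc_xf_x>0\}$ is a union of at most $M$ intervals, up to an $F$-null set. The same holds for the $G_y$.*

For $M=2$ this holds whenever the likelihood ratios are monotone, unimodal or U-shaped. For every $M$ it holds for unit-variance normal components and for their absolute values.

Continuous effect sizes are covered by approximation. Suppose that $U_i$ and $V_i$ are conditionally independent unit-variance normals whose means have an arbitrary joint law, bounded by $O\{(\log n)^{1/2}\}$. By Lemma 6, their law is within $n^{-2}$ in total variation of a model satisfying Assumption 1 with $M=O(\log^2n)$.

### 4.3 Optimality

The first result is the converse to (3).

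**Theorem 2 (Undetectable region)** *Let $P$ be any $M$-state model, $0\le\rho<1$ and $0\le\lambda\le1$. There is a $Q\in\mathcal N_\rho$ with the same marginals as $P$ such that*
$$\mathrm{TV}(P_\lambda^{\,n},Q^n)^2\le C\lambda\{1\vee\Delta_n^*(P)\}M^8\log^6n.$$

The law $Q$ is generated with no latent signals at all. For binary states, knowing the null components does not escape the bound. In the construction, $U_i$ is a fresh draw from $F$ with probability $1/2$, independently of the noise, and likewise for $V_i$. Labelling as null the fresh draws that come from the null components gives independent latent states with the prescribed null distributions.

**Theorem 3 (Detectable region)** *For any law $P$ with $\Delta_n(P)\ge C_1\log n$, test (4) rejects with probability at least $1-1/n$.*

Together these locate the detection threshold for each model separately.

**Theorem 4 (Optimality)** *Let $P$ be within $n^{-2}$ in total variation of an $M$-state model $P'$ satisfying Assumption 1. Put $\lambda_n=C_1\log n/\Delta_n(P')$.*

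*(i) If $\lambda_n\le\lambda\le1$, test (4) has power at least $1-3/n$ against $P_\lambda$.*

*(ii) Every test with level $\alpha$ over $\mathcal N_\rho$, including tests that depend on $P$, has power against $P_\lambda$ at most*
$$\alpha+\frac2n+\Big(CM^{10}\log^7n\ \frac{\lambda}{\lambda_n\wedge1}\Big)^{1/2}.$$

*(iii) Suppose that $P=P'$ has positively correlated binary states and increasing likelihood ratios. Then (i) remains true if each product $F_x\times G_y$ in $P_\lambda$ is replaced by any positively quadrant dependent law with the same marginals.*

Parts (i) and (ii) allow latent dependence of either sign. They concern alternatives in which the noise correlation that the test guards against is in fact absent. Part (iii) shows that, for positive binary dependence, positively dependent noise does not worsen the threshold.

### 4.4 Normal mixtures

Fix $r_U,r_V>0$ and $0<\beta_U,\beta_V<\beta<1$. Put $\mu=(2r_U\log n)^{1/2}$ and $\nu=(2r_V\log n)^{1/2}$. Let $\mathcal A_n$ consist of the laws arising from (1) with
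$$X_i\sim\mathrm{Ber}(n^{-\beta_U}),\quad Y_i\sim\mathrm{Ber}(n^{-\beta_V}),\quad\operatorname{cov}(X_i,Y_i)=n^{-\beta},$$
$$U_i\mid X_i\sim N(\mu X_i,1),\qquad V_i\mid Y_i\sim N(\nu Y_i,1),$$
and with $(U_i,V_i)$ positively quadrant dependent given $(X_i,Y_i)$. This includes $z$-scores with any noise correlation in $[0,\rho]$. The risk of a test is its largest type I error over $\mathcal N_\rho$ plus its largest type II error over $\mathcal A_n$.

Define
$$I_\rho(a,b)=\begin{cases}\dfrac{a+b-2\rho(ab)^{1/2}}{1-\rho^2},&\rho^2\le a/b\le\rho^{-2},\\ a\vee b,&\text{otherwise},\end{cases}$$
$$e(a,b)=\begin{cases}1\wedge I_\rho(a,b),&\rho\in(0,1)\text{ fixed},\\ 1\wedge\dfrac{1+a+b}2\wedge(\kappa+a+b),&\rho=n^{-\kappa},\ 0<\kappa\le\infty.\end{cases}$$
Let $\alpha_U(x)=(r_U^{1/2}+x^{1/2})^2\wedge(\beta_U+x)$, and define $\alpha_V$ likewise.

**Theorem 5 (Detection boundary)** *Let*
$$\beta^*=\sup_{x,y\ge0}\big[e\{\alpha_U(x),\alpha_V(y)\}-x-y\big].$$
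*If $\beta<\beta^*$, the risk of test (4) tends to zero. If $\beta>\beta^*$, the smallest risk of any test tends to one.*

The case $\kappa=\infty$ is the normal mixture boundary of Zhao et al. (2014).

When the noise attains the bound $\rho$, the same test can do better than the minimax guarantee. Recall the one-sequence boundary, which is $r^*(\beta)=\beta-1/2$ for $1/2<\beta\le3/4$ and $r^*(\beta)=\{1-(1-\beta)^{1/2}\}^2$ for $3/4<\beta<1$.

**Theorem 6** *Let $X_i=Y_i\sim\mathrm{Ber}(n^{-\beta})$ with $1/2<\beta<1$. Let $U_i=\mu X_i+Z_i$ and $V_i=\nu X_i+W_i$, where $Z_i,W_i$ are standard normal with fixed correlation $\rho\in(0,1)$.*

*(i) Suppose $\rho^2<r_U/r_V<\rho^{-2}$. If $I_\rho(r_U,r_V)>r^*(\beta)$, the power of test (4) tends to one. If $I_\rho(r_U,r_V)<r^*(\beta)$, no test has asymptotic power above its level over $\mathcal N_\rho$.*

*(ii) If $r_U<\rho^2r^*(\beta)$, no test has asymptotic power above its level over $\mathcal N_\rho$, however large $r_V$ is.*

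In (i) the rank test attains the boundary of the likelihood ratio test against the single null $(Z_i,W_i)$.

### 4.5 Implications

With independent noise, the alternatives of Theorem 5 have maximal correlation $O\{n^{-\beta+(\beta_U+\beta_V)/2}\}$, which tends to zero. They can nevertheless be distinguished from noise of constant correlation, because Gaussian noise cannot make rare events coincide often.

For strong signals, with $r_U\ge\beta_U$ and $r_V\ge\beta_V$, the supremum is attained at $x=y=0$, since the partial derivatives of $e$ are at most one. If also $\beta_U=\beta_V$, then
$$\beta^*=1\wedge\frac{2\beta_U}{1+\rho}\quad(\rho>0\text{ fixed}),\qquad\beta^*=1\wedge\Big(\frac12+\beta_U\Big)\quad(\rho=0).$$
Overlap therefore costs nothing when $\beta_U\ge(1+\rho)/2$. When $\beta_U<1/2$ the boundary jumps at $\rho=0$, and the original boundary survives only if $\rho\le n^{\beta_U-1/2}$.

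For fixed $\rho>0$ and any signal strengths, $\beta^*\le I_\rho(\beta_U,\beta_V)$. The right side equals $\beta_V$ when $\beta_U\le\rho^2\beta_V$. So if one trait is much more polygenic than the other, no dependence with $\beta>\beta_V$ is detectable.

Zhao et al. (2014) found that a strong sequence can reveal signals of any strength $r_U>0$ in its partner. Overlap limits this effect. By Theorem 6(ii), a partner can lower the detectable mean shift by at most the factor $\rho$ relative to the one-sequence boundary.

## 5 Signal identification via dependency detection

For $\rho=0$, dependence can be detected from a small relative excess in a table that consists mostly of features that are not shared signals. For fixed $\rho>0$, noise can imitate such an excess, and this gap between detection and identification closes.

**Theorem 7** *In model (1), let $X_i$ and $Y_i$ be indicators with means at most $1/2$ and any joint law. With probability at least $1-2/n$, for all intervals $A$ and $B$,*
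$$\#\{i:(U_i,V_i)\in A\times B,\ X_iY_i=0\}\le n\big[\{2\Lambda_\rho(\hat a^+,\hat b^+)\}^{1/2}+\tau\big]^2.\tag{5}$$
*In the setting of Theorem 5 with fixed $\rho>0$ and $\beta<\beta^*$, there is a $c>0$ with the following property. With probability tending to one, some quadrant contains at least $n^c$ features, and its bound (5) is at most $n^{-c}$ times their number.*

The bound is simultaneous, so the rectangle can be chosen from the data. It then gives a list of shared signals with a certified false discovery proportion.

## 6 Discussion

The powers of $M$ and $\log n$ above have not been optimized. The constant in $\tau$ is conservative, and sharper calibration would be needed for moderate $n$. No numerical study is reported here.

The null class is large because $h_U$ and $h_V$ are unknown. An analyst who knows these functions faces a smaller null and may do better. The Gaussian form of the noise is used far into its tails, and features are assumed independent.

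Several boundaries remain open. Theorem 5 excludes the endpoint $\beta=\beta_U\vee\beta_V$. When the noise attains the bound $\rho$, the boundary at that particular alternative is determined here only in the setting of Theorem 6(i). For three or more studies, producing triple coincidences also produces pairwise ones, so the construction below does not extend directly.

## 7 Lemmas

**Lemma 1 (Borell 1985; see also Mossel & Neeman 2015)** *If $Z,W$ are standard Gaussian vectors with cross-covariance $\rho I$, and $f,g$ take values in $[0,1]$, then $Ef(Z)g(W)\le\Lambda_\rho\{Ef(Z),Eg(W)\}$. Consequently (3) holds.*

*Proof of the consequence.* The case $\rho=0$ is immediate. Otherwise, after affine transformations and the addition of unused coordinates, $Z$ and $W$ are standard with cross-covariance $\operatorname{diag}(\rho_j)$, where $0\le\rho_j\le\rho$. Write
$$W_j=(\rho_j/\rho)W_j'+(1-\rho_j^2/\rho^2)^{1/2}W_j'',$$
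where $\operatorname{cov}(Z,W')=\rho I$ and $W''$ is independent of everything else. Integrating out the independent variables $X$, $Y$ and $W''$ gives $Q(A\times B)=Ef(Z)g(W')$, which yields the upper bound. For the lower bound, apply this to $B^c$ and use $a-\Lambda_\rho(a,1-b)=\Lambda_{-\rho}(a,b)$. □

**Lemma 2** *Let $\hat P$ be the empirical law of $n$ observations from $P$. With probability at least $1-1/n$, every rectangle $R$ satisfies $|\hat P(R)^{1/2}-P(R)^{1/2}|\le\tau$. The same holds for the intersections of rectangles with a fixed event.*

*Proof.* Suppose a class picks out at most $S$ subsets of any $2n$ points. The relative deviation inequalities of Vapnik and Chervonenkis (see Cortes, Greenberg & Mohri 2019) state that each of $\sup(P-\hat P)/P^{1/2}$ and $\sup(\hat P-P)/\hat P^{1/2}$ exceeds $\tau$ with probability at most $4Se^{-n\tau^2/4}$. Here $S\le(2n)^4$, and $8(2n)^4n^{-49/4}\le1/n$. □

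**Lemma 3** *(i) $\Lambda_\rho(a,b)^{1/2}$ is 1-Lipschitz in $a^{1/2}$ and in $b^{1/2}$.*

*(ii) If $a'\le a\le1/2$ and $b'\le b\le1/2$, then $\Gamma(a',b')\le4\Gamma(a,b)$ and $T_n(a',b')\le4T_n(a,b)$.*

*(iii) If $a,b\le1/2$, then $\Lambda_{-\rho}(a,b)\ge ab-\Gamma(a,b)$.*

*(iv) If $K\ge1$ and $2^{-K}\le a,b\le1/2$, then $1\wedge\{\Gamma(a,b)/(ab)\}\le20\rho K$.*

*Proof.* The derivative $\partial_a\Lambda_\rho=\Pr(W>z_b\mid Z=z_a)$ is nonincreasing in $a$. Hence $\Lambda_\rho$ and $\Gamma$ are concave in each argument. In particular $\Lambda_\rho(a,b)/a$ is nonincreasing in $a$ and at most one, which gives (i). Since $\Gamma\ge0$ and $\Gamma(1,b)=0$, concavity gives $\Gamma(a,b)\ge(1-a)\Gamma(a',b)$. Applying this in both arguments gives (ii).

Put $s=z_a\ge0$ and $t=z_b\ge0$, and let $\phi_r$ be the standard bivariate normal density with correlation $r$. Plackett's identity is $\partial_r\Lambda_r(a,b)=\phi_r(s,t)$. As $\phi_{-r}(s,t)\le\phi_r(s,t)$ for $r\ge0$, (iii) follows.

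For (iv), assume $\rho K<1/2$, since otherwise there is nothing to prove. For $0\le r\le\rho$,
$$\phi_r(s,t)\le(1-r^2)^{-1/2}e^{rst}\phi(s)\phi(t).$$
Also $s^2,t^2\le2K$, $\phi(s)\le(1+s)a$ and $\phi(t)\le(1+t)b$. Integrating over $r$ gives $\Gamma(a,b)\le\rho(4/3)^{1/2}e\cdot6Kab\le20\rho Kab$. □

The next lemma constructs null distributions. Write $\tilde f=f-\int f\,dF$ and $\tilde g=g-\int g\,dG$.

**Lemma 4** *For $j=1,\dots,N$, let $a_j,b_j\in(0,1/2]$. Let $f_j,g_j$ take values in $[0,1]$, with $\int f_j\,dF\le a_j$ and $\int g_j\,dG\le b_j$. Suppose that*
$$-2\rho/\pi\le c_j\le\Gamma(a_j,b_j)/(a_jb_j).$$
*Then*
$$q(u,v)=1+(2N)^{-2}\sum_jc_j\tilde f_j(u)\tilde g_j(v)$$
*is the density, with respect to $F\times G$, of a member of $\mathcal N_\rho$. Moreover $q\ge1/4$.*

*Proof.* Take independent pairs $(Z_j,W_j)$ of standard normals with correlation $\rho$. If $c_j\ge0$, put
$$\xi_j=\theta_j\{I(Z_j>z_{a_j})/a_j-1\},\qquad\zeta_j=I(W_j>z_{b_j})/b_j-1.$$
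If $c_j<0$, put $\xi_j=\theta_j\operatorname{sign}Z_j$ and $\zeta_j=-\operatorname{sign}W_j$. These variables have mean zero. In the two cases $E\xi_j\zeta_j$ equals $\theta_j\Gamma(a_j,b_j)/(a_jb_j)$ and $-\theta_j(2/\pi)\arcsin\rho$. Choose $\theta_j\in[0,1]$ so that it equals $c_j$.

Since $-1\le\xi_j\le1/a_j$ and $-a_j\le\tilde f_j\le1$, it follows that $\xi_j\tilde f_j\ge-1$. Likewise $\zeta_j\tilde g_j\ge-1$. Therefore
$$1+\frac1{2N}\sum_j\xi_j\tilde f_j(u)\qquad\text{and}\qquad1+\frac1{2N}\sum_j\zeta_j\tilde g_j(v)$$
are probability densities with respect to $F$ and $G$, each at least $1/2$. Draw $U$ from the first and $V$ from the second, using one extra independent normal coordinate for each. This is an instance of (1) with constant latent states. The joint density is the expected product of the two displayed densities. The linear terms and the cross terms with different indices vanish, leaving $q$. □

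The next lemma splits any latent model into terms of this form. The difficulty is that noise can produce large positive coefficients but only bounded negative ones. Put $\ell_x=dF_x/dF$ and $m_y=dG_y/dG$, omitting states of probability zero, and let
$$D(u,v)=\sum_{x,y}\pi_{xy}\ell_x(u)m_y(v)-1.$$

**Lemma 5** *Let $P$ be an $M$-state model and $K\ge1$ an integer. Put*
$$a_k=2^{-k-1},\qquad w_{kl}=\frac{T_n(a_k,a_l)}{a_ka_l},\qquad L=256M^2\{1\vee\Delta_n^*(P)\}.$$
*There are disjoint sets $E_k$ and disjoint sets $E_l'$, $0\le k,l<K$, with $F(E_k)=a_k$ and $G(E_l')=a_l$, such that the following holds. On each block $E_k\times E_l'$, the function $D$ is almost everywhere a sum of at most $4M^2$ terms $d\,f(u)g(v)$ with*
$$0\le f\le I_{E_k},\qquad0\le g\le I_{E_l'},\qquad-L(1\wedge w_{kl})\le d\le Lw_{kl}.$$

*Proof.* Let $\mathcal L$ be the span of the $\ell_x$, which contains the constants. Start with $R_0=\mathbb R$, and suppose that $R_k$ has been defined with $F(R_k)=2a_k$.

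Regard $\mathcal L$ as a subspace of $L^1\{F(\cdot\mid R_k)\}$. By Auerbach's lemma it has a basis of at most $M$ unit vectors $e_i$ whose coordinate functionals have norm one. By the Hahn–Banach theorem, these functionals are integration against functions $\eta_i$ with $|\eta_i|\le1$.

Let $\bar\ell_x$ be the mean of $\ell_x$ on $R_k$. By Markov's inequality, the at most $2M$ conditions
$$|e_i|\le4M,\qquad\ell_x\le4M\bar\ell_x\tag{6}$$
hold together on at least half of the mass of $R_k$. As $F$ has no atoms, there is an $E_k\subset R_k$ of mass $a_k$ on which they hold. Put $R_{k+1}=R_k\setminus E_k$. Construct $R_l'$, $E_l'$, $e_j'$, $\eta_j'$ and $\bar m_y$ in the same way.

Fix $k,l$, and write $w=w_{kl}$ and $\Delta^*=\Delta_n^*(P)$. Any $A\subset R_k$ splits into two sets of mass at most $a_k$, and similarly for $B\subset R_l'$. Lemma 3(ii) then gives
$$\Big|\int_{A\times B}D\,dF\,dG\Big|\le16\Delta^*T_n(a_k,a_l)=4\Delta^*w\,F(R_k)G(R_l').\tag{7}$$

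Suppose first that $w\le1$. On $R_k\times R_l'$, expand $D=\sum_{i,j}d_{ij}e_ie_j'$. The coefficient $d_{ij}$ is the mean of $D\eta_i\eta_j'$ on this set. The positive and negative parts of $\eta_i$ and $\eta_j'$ are mixtures of indicators, so (7) gives $|d_{ij}|\le16\Delta^*w$. Now restrict to the block, split each $e_i$ and $e_j'$ into positive and negative parts, and use (6). This gives at most $4M^2$ terms with $|d|\le256M^2\Delta^*w$.

Suppose next that $w>1$. Use instead the nonnegative terms $\pi_{xy}\ell_xm_y$ and the constant $-1$. Each $\pi_{xy}\bar\ell_x\bar m_y$ is at most the mean of $1+D$ on $R_k\times R_l'$, which is at most $1+4\Delta^*w$ by (7). By (6), each nonnegative term has the required form with
$$0\le d\le16M^2(1+4\Delta^*w)\le Lw.$$
The constant term has $d=-1\ge-L$. □

**Lemma 6** *Let $P$ be a mixture of $N(\theta,1)\times N(\theta',1)$ over any law supported on $\theta^2,\theta'^2\le c\log n$. Then $P$ is within $n^{-2}$ in total variation of an $M$-state model satisfying Assumption 1, with $M=O_c(\log^2n)$. The same holds after taking absolute values of the observations.*

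*Proof.* This is a standard moment matching argument. By Carathéodory's theorem, a law on the same square with at most $N^2$ atoms matches all the moments $E\theta^j\theta'^k$ with $j,k<N$. In the Hermite expansion $\phi(u-\theta)=\phi(u)\sum_j\theta^jH_j(u)/j!$, term $j$ has $L^1$ norm at most
$$|\theta|^j/(j!)^{1/2}\le2^{-j}e^{2\theta^2}\le2^{-j}n^{2c}.$$
The two mixtures thus differ by at most $16\cdot2^{-N}n^{4c}$ in $L^1$, so $N=O_c(\log n)$ suffices. Assumption 1 holds because a nonzero combination of $m$ exponentials has fewer than $m$ real zeros. □

## 8 Proof of Theorem 2

Put $K=\lceil\log_2n\rceil$ and $N=4M^2K^2$, and take $L$ from Lemma 5. It can be assumed that
$$260N^2K\lambda L\le1.\tag{8}$$
Otherwise the claimed bound exceeds one for large $C$, and $Q=F\times G$ works.

Let $D_0$ be the part of $D$ outside the blocks of Lemma 5. That region has mass at most $2/n$ under both $P$ and $F\times G$, so $\|D_0\|_1\le4/n$.

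Let $\mathcal C$ be the operation of centering a function in each variable. It maps $fg$ to $\tilde f\tilde g$ and has norm at most four on $L^1(F\times G)$. It fixes $D$, because $P$ has marginals $F$ and $G$. Applying $\mathcal C$ to the decomposition, padded with zero terms if necessary, gives
$$\frac{dP_\lambda}{d(F\times G)}=1+\lambda\sum_{j=1}^Nd_j\tilde f_j\tilde g_j+\lambda\,\mathcal CD_0.\tag{9}$$

For a block with marginal masses $a$ and $b$, write $w=\gamma+\sigma$, where
$$\gamma=\Gamma(a,b)/(ab),\qquad\sigma=(nab)^{-1/2}+(nab)^{-1}.$$
Terms from blocks with $\gamma\ge\sigma$ will be reproduced exactly by noise. The remaining terms will be shown to be statistically invisible.

If $\gamma\ge\sigma$, then $w\le2\gamma$, and Lemmas 5 and 3(iv) give
$$-40L\rho K\le d_j\le2L\gamma.$$
By (8), $c_j=4N^2\lambda d_j$ lies in $[-2\rho/\pi,\gamma]$. Set $c_j=0$ for all other terms. Lemma 4 gives a $Q\in\mathcal N_\rho$ whose density $q\ge1/4$ consists of the constant and exactly these terms of (9). Its marginals are $F$ and $G$.

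If $\gamma<\sigma$, then $|d_j|\le2L\sigma$. Also $\|\tilde f_j\tilde g_j\|_2^2\le ab$ and $\|\tilde f_j\tilde g_j\|_1\le4ab$. Put $\omega(x)=|x|\wedge x^2$. Use the first norm when $nab\ge1$, where $\sigma\le2(nab)^{-1/2}$. Use the second when $nab<1$, where $\sigma\le2(nab)^{-1}$. Since $\lambda L\le1$, both cases give
$$\int\omega(\lambda d_j\tilde f_j\tilde g_j)\,dF\,dG\le16\lambda L/n.$$
The same bound holds for $\lambda\,\mathcal CD_0$.

Let $p$ be the density (9). As $q\ge1/4$, the inequality $(p^{1/2}-q^{1/2})^2\le4\omega(p-q)$ holds pointwise. Moreover $\omega(\sum_{j=0}^Nx_j)\le(N+1)^2\sum_{j=0}^N\omega(x_j)$. Subadditivity of squared Hellinger distance over products therefore gives
$$\mathrm{TV}(P_\lambda^{\,n},Q^n)^2\le n\int(p^{1/2}-q^{1/2})^2\,dF\,dG\le64(N+1)^3\lambda L.$$
This is at most $C\lambda\{1\vee\Delta_n^*(P)\}M^8\log^6n$. □

## 9 Proofs of Theorems 1, 3 and 4

**Theorem 1.** Work on the event of Lemma 2, and let $a,b,p$ be the population versions of $\hat a,\hat b,\hat p$. Then $\hat p^-\le p\le\hat p^+$, and likewise for $a$ and $b$. By (3) and the monotonicity of $\Lambda_r$ in its two arguments, $r=\rho$ satisfies every constraint defining $\hat\rho_n$. □

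**Theorem 3.** On the same event, the square root of each confidence limit is within $2\tau$ of the square root of its target. By Lemma 3(i), the test rejects if some rectangle has
$$p^{1/2}>\Lambda_\rho(a,b)^{1/2}+6\tau.\tag{10}$$
Write $\Gamma=\Gamma(a,b)$. Since $12\tau\Gamma^{1/2}\le\Gamma+36\tau^2$, (10) holds when
$$p-ab>2\Gamma+12\tau(ab)^{1/2}+72\tau^2.$$

If instead $p<ab$, with $a,b\le1/2$, then $\hat p^+\le p+4\tau(ab)^{1/2}+4\tau^2$. Lemma 3(ii) and (iii) give
$$\Lambda_{-\rho}(\hat a^-,\hat b^-)\ge\hat a^-\hat b^--4\Gamma\ge ab-8\tau(ab)^{1/2}-4\Gamma.$$
Thus in either case the test rejects when $|p-ab|>4\Gamma+12\tau(ab)^{1/2}+72\tau^2$. Such a rectangle exists if $\Delta_n(P)\ge C_1\log n$ and $C_1$ is large enough. □

**Theorem 4.** The laws $P_\lambda^{\,n}$ and $(P_\lambda')^n$ differ by at most $2/n$ in total variation, so it suffices to treat $P'$. Since $\Delta_n(P_\lambda')=\lambda\Delta_n(P')$, part (i) follows from Theorem 3.

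Part (ii) follows from Theorem 2 once it is shown that $\Delta_n^*(P')\le36M^2\Delta_n(P')$. Fix Borel sets $A,B$ of masses $a,b\le1/2$. Put $h(u)=\pm\int_BD(u,v)\,dG(v)$, with the sign that makes $\int_Ah\,dF\ge0$. Then $h\in\mathcal L$.

Among sets of mass $a$, the integral of $h$ is maximized by a set of the form
$$\{h>c\}\cup\big(\{h\ge c\}\cap(u_0,\infty)\big).$$
By Assumption 1 this is a union of at most $2M+1\le3M$ disjoint intervals. Replace $A$ by it, and then replace $B$ in the same way. By Lemma 3(ii), each of the at most $9M^2$ resulting rectangles contributes at most $4\Delta_n(P')T_n(a,b)$. This proves the claim.

For (iii), label the states $0$ and $1$, and let $\delta\ge0$ be their covariance under $P_\lambda$. Then
$$P_\lambda(A\times B)-F(A)G(B)=\delta\,(F_1-F_0)(A)\,(G_1-G_0)(B).\tag{11}$$
For given masses, the absolute value is maximized by half-lines, because the likelihood ratios are increasing. Expression (11) is nonnegative for half-lines pointing in the same direction and nonpositive for opposite directions. Positive quadrant dependence within each latent class moves it further from zero in both cases. So $\Delta_n$ does not decrease, and Theorem 3 applies. □

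## 10 Proofs of Theorems 5 and 7

**Theorem 5.** Standard Gaussian tail estimates hold uniformly for $(a,b)$ in compact subsets of $(0,\infty)^2$. For fixed $\rho>0$ they give $\Lambda_\rho(n^{-a},n^{-b})=n^{-I_\rho(a,b)+o(1)}$, where $I_\rho(a,b)<a+b$. For $\rho=n^{-\kappa}$, Plackett's identity gives $\Gamma(n^{-a},n^{-b})=n^{-\kappa-a-b+o(1)}$. In both cases
$$T_n(n^{-a},n^{-b})=n^{-e(a,b)+o(1)}.\tag{12}$$

Suppose $\beta<\beta^*$. Choose $x,y>0$ with
$$\beta+x+y<e\{\alpha_U(x),\alpha_V(y)\}.\tag{13}$$
Let $A=(\mu+(2x\log n)^{1/2},\infty)$ and $B=(\nu+(2y\log n)^{1/2},\infty)$. Then $F(A)=n^{-\alpha_U(x)+o(1)}$ and $(F_1-F_0)(A)=n^{-x+o(1)}$, and similarly for $B$. By (11) and positive quadrant dependence, every $P\in\mathcal A_n$ has
$$P(A\times B)-F(A)G(B)\ge n^{-\beta-x-y-o(1)}.\tag{14}$$
By (12) and (13), $\Delta_n(P)$ grows polynomially, and Theorems 1 and 3 give the first claim.

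Suppose $\beta>\beta^*$. Choose $\beta'$ with $\beta^*\vee\beta_U\vee\beta_V<\beta'<\beta$. Let $P$ be the two-state model with independent noise and latent covariance $n^{-\beta'}$, which exists for large $n$. Then $P_\lambda\in\mathcal A_n$ for $\lambda=n^{\beta'-\beta}$. By Theorem 2 it suffices to show that $\Delta_n^*(P)\le1$ for large $n$.

Take Borel sets $A,B$ of masses at most $1/2$, and write $F_0(A)\vee F_1(A)=n^{-x}$ and $G_0(B)\vee G_1(B)=n^{-y}$. The numerator in $\Delta_n^*$ is at most $n^{-\beta'-x-y}$. If $x>1$ or $y>1$, this is below $1/n\le T_n$.

Otherwise $F(A)\ge n^{-\alpha_U(x)-o(1)}$, uniformly in $A$. Indeed, if $F_0(A)=n^{-x}$, this follows from $\alpha_U(x)\ge x$. If $F_1(A)=n^{-x}$, then $F(A)\ge n^{-\beta_U-x}$, and the Neyman–Pearson lemma also gives
$$2F(A)\ge F_0(A)\ge1-\Phi\{\mu+(2x\log n)^{1/2}\}.$$
The same reasoning applies to $B$. By Lemma 3(ii) and (12), the ratio defining $\Delta_n^*$ is at most $n^{\beta^*-\beta'+o(1)}\le1$. □

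**Theorem 7.** Let $Q$ be the law obtained by making $X_i$ and $Y_i$ independent while keeping their means, the noise, and $h_U,h_V$. Then $Q\in\mathcal N_\rho$, and its marginals are unchanged. For $(x,y)\ne(1,1)$,
$$\Pr(X_i=x,Y_i=y)\le2\Pr(X_i=x)\Pr(Y_i=y),$$
because one of the two factors is at least $1/2$. Hence
$$\Pr\{(U_i,V_i)\in A\times B,\ X_iY_i=0\}\le2Q(A\times B)\le2\Lambda_\rho(a,b).$$
Two applications of Lemma 2 give (5).

For the second claim, use the quadrant in (14). By (13), its probability exceeds $\Lambda_\rho(a,b)+\tau^2$ by a positive power of $n$. Lemmas 2 and 3(i) transfer this to the empirical quantities. □

## 11 Proof of Theorem 6

Let $Q_0$ be the law of $(Z_i,W_i)$. Ingster (1997) and Donoho & Jin (2004) showed that if $r<r^*(\beta)$, the $n$-fold products of $N(0,1)$ and
$$(1-n^{-\beta})N(0,1)+n^{-\beta}N\{(2r\log n)^{1/2},1\}$$
have total variation distance tending to zero.

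In (i), put $r=I_\rho(r_U,r_V)$. The shift $(\mu,\nu)$ has squared Mahalanobis length $2r\log n$. Whitening reduces the comparison with $Q_0$ to the one-sequence problem, which proves the negative claim.

For (ii), let $P'$ be the same model with $\nu$ replaced by $\mu/\rho$. Under $P'$, the variable $U-\rho V=Z-\rho W$ is independent of $(X,V)$. Since $r_U/\rho^2<r^*(\beta)$, it follows that $\mathrm{TV}\{(P')^n,Q_0^n\}\to0$. It also follows that $X$ and $U$ are independent given $V$.

Now draw $\tilde X$ from the conditional law of $X$ given $V$ under $P'$, and replace $V$ by $V+(\nu-\mu/\rho)\tilde X$. This operation uses $V$ alone, so it maps $Q_0$ into $\mathcal N_\rho$. It maps $P'$ to the stated alternative, and it cannot increase total variation. This proves (ii).

It remains to prove the positive claim in (i). If $r>r^*(\beta)$, there is a $k>1$ with
$$\beta+(k-1)^2r<1\wedge\frac{1+k^2r}2.\tag{15}$$
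Take $k=2$ if $r\le1/4$, take $k=r^{-1/2}$ if $1/4<r<1$, and take $k$ close to one if $r\ge1$.

Consider the quadrant with corner $(k\mu,k\nu)$. Its probability under $Q_0$ is $p_0=n^{-k^2r+o(1)}$. Its probability under the alternative is
$$p=(1-n^{-\beta})p_0+p_1,\qquad p_1=n^{-\beta-(k-1)^2r+o(1)},$$
and $n^{-\beta}p_0=o(p_1)$. Its marginal probabilities $a,b$ exceed those under $Q_0$ by at most
$$\delta_U=n^{-\beta-(k-1)^2r_U+o(1)},\qquad\delta_V=n^{-\beta-(k-1)^2r_V+o(1)}.$$
Enlarge the Gaussian quadrant by marginal strips of these masses, and apply Lemma 1 to the intersection of the strips. This gives
$$\Lambda_\rho(a,b)-p_0\le\delta_U\Pr(W>k\nu\mid Z=k\mu)+\delta_V\Pr(Z>k\mu\mid W=k\nu)+\Lambda_\rho(\delta_U,\delta_V).$$

The first conditional probability is $n^{-k^2(r-r_U)+o(1)}$, and $r>r_U$. Hence the first term is $o(p_1)$, and by symmetry so is the second. On the cone $\rho^2<a/b<\rho^{-2}$, direct differentiation gives $\partial_aI_\rho+\partial_bI_\rho>1$. Therefore
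$$I_\rho\{\beta+(k-1)^2r_U,\ \beta+(k-1)^2r_V\}>\beta+(k-1)^2r,$$
and the third term is also $o(p_1)$.

It follows that $p^{1/2}-\Lambda_\rho(a,b)^{1/2}$ is at least a constant times $p_1/(p_0+p_1)^{1/2}$. By (15) this exceeds $6\tau$ for large $n$. So (10) holds, and the test rejects with probability at least $1-1/n$. □
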